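# Parallel Non-Approximability of Feasible Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a feasible system of $m$ linear inequalities over the reals, a sequential algorithm can satisfy all of them in polynomial time, and an NC algorithm can trivially satisfy half. We prove that the trivial algorithm is essentially optimal unless P = NC. For some $c>0$, it is P-complete under logspace reductions to distinguish feasible systems from systems where no point satisfies more than a $1/2+m^{-c}$ fraction of the inequalities. Under NC reductions, the threshold $1/2+\epsilon$ remains hard with $O(\epsilon^{-1}\log\epsilon^{-1})$ variables per inequality, and some constant threshold below 1 remains hard with three. It follows that P is exactly the class of languages with probabilistically checkable proofs in which the proof is a list of real numbers and an NC verifier, with logarithmic randomness and perfect completeness, checks a linear inequality on three of them. This answers, for constraints over the reals, a question that Trevisan raised for Boolean problems.

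## 1 Introduction

Trevisan [Tre98] used the positive linear programming algorithm of Luby and Nisan [LN93] to turn several sequential approximation algorithms into NC algorithms with almost the same guarantee. He then asked about the limits of such results. Assuming only P $\ne$ NC, can one prove stronger non-approximability results for NC than for polynomial time? He suggested looking for probabilistic proof systems for P that improve on those for NP, but saw no evident reason for them to exist.

We construct such proof systems, and we obtain a tight separation for linear programming itself. In the MAX FEASIBLE SUBSYSTEM problem we are given linear inequalities and we look for a point satisfying as many as possible. On feasible instances, polynomial time achieves ratio 1 [Kha79]. We show that the best constant ratio in NC is exactly $1/2$, unless P = NC. Our variables are real, and we do not settle Trevisan's question for Boolean problems.

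**A system of flows.** The main technical step encodes a circuit by linear equations. For each prefix of the computation, and each position of its Reed–Solomon encoding, there is a table that should have a single non-zero entry. Signed flows tie the tables together. We prove that a wrong non-zero entry forces much larger flow values in many places, at almost every position (Theorem 4). The system has polynomial size, which is what lets us assume only P $\neq$ NC.

**The MAX FEASIBLE SUBSYSTEM problem.** Our inequalities come in pairs $u+v\ge1$, $u-v\ge1$. Here $u$ is a sum of randomly chosen table entries and $v$ is a random combination of the corresponding flows. If the circuit rejects, then $|v|\ge u$ for almost all pairs, so one inequality of the pair fails. This gives P-completeness of the gap between $1$ and $1/2+m^{-c}$, under logspace reductions and with polynomially bounded coefficients (Theorem 7). A similar statement follows for positive linear programs (Corollary 10).

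**Inequalities with few variables.** Under NC reductions, we obtain a constant gap with three variables per inequality. We also obtain the gap between $1$ and $1/2+\epsilon$ with $O(\epsilon^{-1}\log\epsilon^{-1})$ variables per inequality and coefficients of polynomial length (Theorem 13).

**Relation to proof checking.** These results characterize P by verifiers that read a constant number of reals and perform a *convex* test (Theorem 15). Unless P = NP, no NP-complete language has such a verifier.

**Related results.** Linear programming is P-hard [DLR79], and so are approximating its optimum value [Ser91, Meg92] and exactly solving positive programs [TX98]. Kalai, Raz and Regev [KRR16] used no-signaling proofs to show that approximating the value stays hard after the polytope is preprocessed. These results concern the objective value or exact feasibility. We know of no published constant gap in the *fraction of satisfied inequalities* for feasible systems.

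The ratio $1/2$ for MAX FEASIBLE SUBSYSTEM appears in [AK95]. It is NP-hard to beat on systems that are $(1-\epsilon)$-satisfiable [FGKP09, GR09], but those reductions cannot have perfect completeness unless P = NP.

We borrow several ideas. Forcing signed assignments to have large support goes back to [DKRS03]. Tables of Reed–Solomon values, split according to the satisfying assignments of each constraint, appear in recent hardness proofs for lattice problems (see [HS26], which follows a reduction announced by OpenAI). Those proofs use moment identities over a finite field, where we use real flows. Section 5 adapts Dinur's gap amplification [Din07, RS07] and the linearity test of [BLR93]. Amplification over real alphabets was carried out for non-linear constraints in [BM15, Sta26].

### Organization of the paper

Section 2 collects standard tools and Section 3 analyses the flows. Section 4 proves the main theorem, and Section 5 reduces the number of variables per inequality. Proof systems are treated in Section 6 and open questions in Section 7.

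## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. Lists of constraints may contain repetitions. The *residual* of an equation is its left side minus its right side. We write $\mathrm{dist}$ for relative Hamming distance.

**Definition 1 (Gap problem)** *In* GAP-FS$(s)$ *the input is an integer matrix $A$ with $m$ rows. It is a yes-instance if $A\mathbf z\ge\mathbf 1$ has a real solution. It is a no-instance if, for every real $\mathbf z$, at most $sm$ entries of $A\mathbf z$ are positive.*

For $s<1$ this promise problem is in P [Kha79]. We reduce from the value problem for circuits whose gates are constants or the NAND of two earlier gates, which is P-complete under logspace reductions [GHR95].

An *expander* is a regular graph of constant degree whose random walk has all non-trivial eigenvalues at most a constant $\lambda<1$ in absolute value. Expanders of every size are constructible in logspace. We use three facts about them [HLW06, Gil98].

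- A set $U$ of at most half the vertices has $\Omega(|U|)$ outgoing edges.
- If $U$ has density $\mu$, a stationary walk is in $U$ at both times $i$ and $j$ with probability at most $\mu(\mu+\lambda^{|i-j|})$.
- If $\mu\ge1/8$, a stationary walk on $k$ vertices visits $U$ fewer than $k/16$ times with probability $2^{-\Omega(k)}$.

**Lemma 2 (Random combinations)** *Given $N$ and $n$ in unary, one can construct in logspace a list $\mathcal C(N,n)$ of vectors in $\mathbf Z^N$, with length and entries bounded by $\mathrm{poly}(N,n)$, such that for every $\mathbf z\in\mathbf R^N$,*
$$\Pr_{\mathbf c\in\mathcal C(N,n)}\big[\,|\mathbf c^T\mathbf z|<\|\mathbf z\|_\infty\big]\le 1/n .$$

PROOF: We may assume $\|\mathbf z\|_2=1$. Take a polynomial-size 4-wise independent space of vectors $\xi\in\{\pm1\}^N$. The variable $\xi^T\mathbf z$ has second moment 1 and fourth moment at most 3. Call $\xi$ good if $1/2\le|\xi^T\mathbf z|\le4$. By the Paley–Zygmund and Chebyshev inequalities, this has probability at least $3/16-1/16=1/8$.

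Let $\xi_1,\dots,\xi_k$ be an expander walk on this space, and put $\mathbf c=\sum_j\pm20^j\xi_j$ with independent uniform signs. Except with probability $2^{-\Omega(k)}$, at least $k/16$ steps are good. Fix such a walk and the signs of the other steps.

Consider two sign patterns on the good steps whose last difference is at $j$. Their values of $\mathbf c^T\mathbf z$ differ by at least $20^j-8\sum_{i<j}20^i>2$. So at most one pattern gives $|\mathbf c^T\mathbf z|<1$. The total failure probability is $2^{-\Omega(k)}$, and $k=O(\log n)$ suffices. □

## 3 On Circuits and Signed Flows

Fix a circuit with gates $1,\dots,n$ in topological order and output gate $n$. By padding, $n\ge25$. Let $I_g$ consist of $g$ and its inputs. Let $R_g\subseteq\{0,1\}^{I_g}$ contain the assignments consistent with gate $g$, where for $g=n$ we also require the output to be 1. Thus $|R_g|\le4$.

A string $\sigma\in\{0,1\}^t$ is *valid* if $\sigma|_{I_g}\in R_g$ for all $g\le t$. There is exactly one valid string of each length $t<n$. There is one of length $n$ if the circuit accepts, and none otherwise.

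Let $q$ be a prime with $n^{30}\le q\le2n^{30}$, let $F=\mathbf F_q$, and put $p_\sigma(W)=\sum_i\sigma_iW^i\in F[W]$. A *cell* is a triple $(t,w,r)\in[n]\times F\times F$. It is *legal* if $r=p_\sigma(w)$ for a valid $\sigma$ of length $t$, and *illegal* otherwise.

For all $t\in[n]$, $\mathbf w,\boldsymbol\rho\in F^3$, $g\in[t]$ and $\beta\in R_g$, we define a network $G(t,\mathbf w,\boldsymbol\rho,g,\beta)$.

- Its nodes are the source $(0,\mathbf 0)$, the sink $(t,\boldsymbol\rho)$, and the *inner* nodes $(i,\mathbf r)$ with $0<i<t$ and $\mathbf r\in F^3$.
- Layer $i$ has an edge labelled $b\in\{0,1\}$ from $(i-1,\mathbf r)$ to $(i,\mathbf r+b(w_1^i,w_2^i,w_3^i))$ whenever both are nodes. If $i\in I_g$, only the edges labelled $\beta_i$ are kept.

Each edge of each network has a real *flow variable*, of unrestricted sign. Let $\mathrm{val}(G)$ be the sum of the flows entering the sink of $G$. We also introduce real variables $y_{t,\mathbf w,\boldsymbol\rho}$, and a real variable $x_{t,w,r}$ for each cell. For an integer $K\ge1$ to be chosen later, the system (FLOW) is

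$$
\begin{array}{lll}
\text{inflow}=\text{outflow} & \text{at every inner node of every network,} & (1)\\[2pt]
\sum_{\beta\in R_g}\mathrm{val}(G(t,\mathbf w,\boldsymbol\rho,g,\beta))=y_{t,\mathbf w,\boldsymbol\rho} & \text{for all } t,\mathbf w,\boldsymbol\rho \text{ and } g\le t, & (2)\\[2pt]
\sum_{\boldsymbol\rho:\,\rho_3=r}y_{t,\mathbf w,\boldsymbol\rho}=K\,x_{t,w_3,r} & \text{for all } t,\mathbf w,r. & (3)
\end{array}
$$

The *bundle* of $(w,r)\in F^2$ consists of the flow variables, in all networks, of the edges incident to an inner node $(i,\mathbf r)$ with $(w_1,r_1)=(w,r)$ or $(w_2,r_2)=(w,r)$. We put $X_{w,r}=\sum_tx_{t,w,r}$.

**Lemma 3 (Completeness)** *If the circuit accepts, then* (FLOW) *has a non-negative solution with $x_{n,0,0}>0$ in which, for all $(w,r)$, every variable in the bundle of $(w,r)$ is at most $X_{w,r}$.*

PROOF: Let $\sigma$ be the valid string of length $t$. Give the legal cells $(t,w,r)$ the value $K^{-t}$. When $\rho_j=p_\sigma(w_j)$ for $j=1,2,3$, set $y_{t,\mathbf w,\boldsymbol\rho}=K^{1-t}$, and send $K^{1-t}$ units along the path labelled $\sigma$ in each network $G(t,\mathbf w,\boldsymbol\rho,g,\sigma|_{I_g})$. Do this for every $t$, and set all other variables to zero.

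The equations hold, and $(n,0,0)$ is legal. Suppose a variable in the bundle of $(w,r)$ has the non-zero value $K^{1-t}$. Then some cell $(i,w,r)$ with $i<t$ is legal, so $X_{w,r}\ge K^{-i}\ge K^{1-t}$. □

Given any real assignment and a threshold $\tau>0$, call $(w,r)$ *heavy* if its bundle contains a variable of absolute value greater than $\tau$. Call $w$ *thin* if $(w,r)$ is heavy for at most $n^4$ values of $r$.

**Theorem 4 (Errors spread)** *Suppose that all residuals of* (FLOW) *are at most $\tau$ in absolute value, and that at least $q/n$ elements of $F$ are thin. Then $K|x_{t,w,r}|\le q^6\tau$ for every illegal cell.*

PROOF: Let $T$ be the set of thin elements. For $P\in F[W]$ of degree at most $n$, let
$$T(P)=\{w\in T:(w,P(w))\text{ is heavy}\}.$$
Call $P$ *popular* if $|T(P)|\ge q/n^8$. Let $\mathcal N$ be the set of polynomials $P+bW^i$, where $P$ is zero or popular, $b\in\{-1,0,1\}$ and $i\in[n]$.

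**Claim 1** $|\mathcal N|\le6n^{13}$.

PROOF: [Of Claim 1] At most $n^4q$ heavy pairs have a thin first coordinate. Distinct polynomials of degree at most $n$ agree in at most $n$ points. Hence the graphs of $2n^{12}$ popular polynomials would contain at least $2n^4q-2n^{25}>n^4q$ such pairs. So fewer than $2n^{12}$ polynomials are popular, and the bound follows. □

**Claim 2** *There are $w_1,w_2\in T$ such that*

*(a) every $P\in\mathcal N$ with $w_1,w_2\in T(P)$ is popular, and*

*(b) the polynomials of $\mathcal N$ take distinct values at $w_1$.*

PROOF: [Of Claim 2] Condition (a) excludes at most $|\mathcal N|(q/n^8)^2\le6q^2/n^3$ pairs. Condition (b) excludes at most $\frac12|\mathcal N|^2nq\le18q^2/n^3$ pairs. On the other hand, $|T|^2\ge q^2/n^2>24q^2/n^3$. □

Fix an illegal cell $(t,w_3,r)$. Let $\mathbf w=(w_1,w_2,w_3)$, and take any $\boldsymbol\rho$ with $\rho_3=r$. Call a network *open* if its source and sink are joined by a path, ignoring directions, all of whose edges carry flow of absolute value greater than $\tau$.

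**Claim 3** *For some $g\le t$, none of the networks $G(t,\mathbf w,\boldsymbol\rho,g,\beta)$ with $\beta\in R_g$ is open.*

PROOF: [Of Claim 3] Suppose otherwise. For each $g$, choose a $\beta$ whose network is open, and a simple path witnessing this. Follow the path while maintaining a polynomial $P$, initially zero. On crossing an edge of layer $i$ with label $b$, add $bW^i$ if the crossing is forward and subtract it if it is backward. At node $(i,\mathbf r)$ we then have $P(w_j)=r_j$ for $j=1,2,3$.

By induction, $P$ is popular at every inner node of the path. Indeed, the previous polynomial was zero or popular, so $P\in\mathcal N$. The edge just crossed makes both $(w_1,P(w_1))$ and $(w_2,P(w_2))$ heavy, so (a) applies.

Consequently the polynomial at the sink lies in $\mathcal N$. Its value at $w_1$ is $\rho_1$, so by (b) it is the same polynomial $P^*$ for every $g$.

The path crosses each layer once more forward than backward. For $i\in I_g$ all edges of layer $i$ have label $\beta_i$, so the coefficient of $W^i$ in $P^*$ is $\beta_i$. This holds for every $g\le t$, and $g\in I_g$. Therefore $P^*=p_\sigma$ for a valid $\sigma$ of length $t$. But $P^*(w_3)=r$, and the cell was illegal. □

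In a network that is not open, consider the nodes joined to the sink by edges with flow of absolute value greater than $\tau$. This set excludes the source, and each edge on its boundary carries at most $\tau$ in absolute value. The network has at most $nq^3$ inner nodes and $2nq^3$ edges. Summing (1) over the inner nodes of the set gives $|\mathrm{val}|\le3nq^3\tau$.

Claim 3 and (2) now give $|y_{t,\mathbf w,\boldsymbol\rho}|\le13nq^3\tau$. This holds for all $q^2$ choices of $\boldsymbol\rho$, so (3) gives $K|x_{t,w_3,r}|\le(13nq^5+1)\tau\le q^6\tau$. □

## 4 The MAX FEASIBLE SUBSYSTEM problem

We first prove a statement about pairs of linear forms. The extra factor $n$ in its second part is needed only in Section 5.

**Theorem 5 (Pairs of forms)** *Given a circuit with $n\ge25$ gates, one can construct in logspace a list of pairs $(u_j,v_j)$ of homogeneous linear forms, with integer coefficients bounded by $\mathrm{poly}(n)$, such that:*

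1. *If the circuit accepts, some point satisfies $|v_j|<u_j$ for all $j$.*
2. *If the circuit rejects, every point satisfies $|v_j|<n\,u_j$ for at most a $4/n$ fraction of the indices $j$.*

PROOF: Let $N$ be the number of equations of (FLOW) plus the number of flow variables. It does not depend on $K$. Let $B$ bound the absolute values of the entries in $\mathcal C(N,n)$, and set
$$\Theta=n(NBnq+1),\qquad K=2q^6\Theta,\qquad \ell=\lceil q/n^3\rceil .$$

There is one pair for each choice of $w,a,b\in F$ and $\mathbf c\in\mathcal C(N,n)$. Let $S=\{a+ib:i\in[\ell]\}$. Form a vector $\mathbf Z$ of $N$ linear forms by listing all residuals and all flow variables, and then replacing by zero each flow variable that lies in no bundle $(w,r)$ with $r\in S$. The pair is
$$u=x_{n,0,0}+NB\sum_{r\in S}X_{w,r},\qquad v=\mathbf c^T\mathbf Z .$$
All indices and coefficients have $O(\log n)$ bits, and the construction runs in logspace.

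For Part (1), take the solution of Lemma 3. The residuals vanish, and each other entry of $\mathbf Z$ lies between 0 and $\sum_{r\in S}X_{w,r}$. Hence $|v|\le u-x_{n,0,0}<u$.

For Part (2), fix any point. Let $d$ be the maximum of $|x_{t,w,r}|$ over the illegal cells, and put $\tau=\Theta d$. Since the circuit rejects, the cell $(n,0,0)$ is illegal.

For each $w$, at most $n$ values $r$ occur in legal cells. The set $S$ contains one of them with probability at most $n\ell/q\le1/n$. If it contains none, then $nu\le\tau$. It remains to show that $|v|\ge\tau$ with probability at least $1-3/n$. This is trivial if $d=0$, so assume $d>0$.

We have $Kd>q^6\tau$, so one of the hypotheses of Theorem 4 fails. If some residual exceeds $\tau$ in absolute value, then $\|\mathbf Z\|_\infty>\tau$ always.

Otherwise $w$ is thin with probability less than $1/n$. The points $a+ib$ are uniform and pairwise independent. So if $w$ is not thin, Chebyshev's inequality shows that $S$ misses every $r$ with $(w,r)$ heavy with probability at most $q/(\ell n^4)\le1/n$.

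In both cases $\|\mathbf Z\|_\infty>\tau$ with probability at least $1-2/n$. Lemma 2 completes the proof. □

**Remark 6** *The proof uses determinism when it bounds the number of legal cells. For a circuit with free inputs, most cells could be legal.*

**Theorem 7 (Hardness of MAX FEASIBLE SUBSYSTEM)** *There is a constant $c>0$ such that* GAP-FS$(1/2+m^{-c})$ *is* P-*complete under logspace reductions, even for matrices with entries bounded by $\mathrm{poly}(m)$. Hence, unless* P = NC, *no* NC *algorithm satisfies more than a $1/2+m^{-c}$ fraction of every feasible system of $m$ linear inequalities, for all large $m$.*

PROOF: Let the rows of $A$ be the forms $u_j+v_j$ and $u_j-v_j$. If the circuit accepts, some point makes all rows positive, and a multiple of it satisfies $A\mathbf z\ge\mathbf 1$.

Both rows of a pair are positive only if $|v_j|<u_j$, which implies $|v_j|<nu_j$. So if the circuit rejects, at most a $1/2+2/n$ fraction of the rows is positive at any point. Since $m\le\mathrm{poly}(n)$, we can choose $c$ with $4/n\le m^{-c}$.

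An algorithm as in the statement would decide the circuit: run it for its allotted time and count the inequalities that its output satisfies. □

**Remark 8** *The constant $1/2$ is tight (compare [AK95]). Let $A\mathbf z\ge\mathbf b$ be feasible, with integer entries bounded by $H$ in absolute value, and put $z_i=(2H+1)^i$. Every non-zero row $\mathbf a$ has $|\mathbf a^T\mathbf z|\ge H$, so it is satisfied by $\mathbf z$ or by $-\mathbf z$. Zero rows are always satisfied. The better of the two points satisfies half the system and can be found in* NC.

**Remark 9** *A pair of rows is equivalent to the single constraint $\left(\begin{smallmatrix}u&v\\ v&u\end{smallmatrix}\right)\succeq I$. Thus, for feasible systems of $2\times2$ linear matrix inequalities, no* NC *algorithm achieves any constant ratio unless* P = NC.

### 4.1 Positive linear programs

The algorithm of [LN93] satisfies all constraints and gives up a little of the objective. One might hope to keep the whole objective and give up a few constraints instead. This is impossible unless P = NC.

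**Corollary 10** *Consider programs $\max\{\mathbf 1^T\mathbf x: C\mathbf x\le b\mathbf 1,\ \mathbf x\ge\mathbf 0\}$, where $C$ has $m$ rows and all data are non-negative integers bounded by $\mathrm{poly}(m)$. It is* P-*complete under logspace reductions to distinguish the following cases:*

1. *The optimum exceeds 1.*
2. *Every $\mathbf x\ge\mathbf 0$ of value greater than 1 violates at least a $1/2-m^{-c}$ fraction of the rows.*

PROOF: Take $A$ from Theorem 7, and let $b$ be its largest entry in absolute value. With $\mathbf x=(\mathbf x^+,\mathbf x^-)$, replace each row $\mathbf a$ by
$$b\,\mathbf 1^T\mathbf x-\mathbf a^T(\mathbf x^+-\mathbf x^-)\le b .$$
All coefficients are non-negative. Suppose that $A\mathbf z>\mathbf 0$ and $\|\mathbf z\|_1=1$. The positive and negative parts of $\mathbf z$ have value 1 and satisfy every row strictly, so they can be scaled up. Conversely, a row satisfied by a point of value greater than 1 has $\mathbf a^T(\mathbf x^+-\mathbf x^-)>0$. □

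## 5 Inequalities with Few Variables

We now give each linear form its own variable and test these variables for consistency. We need a proof of proximity [BGH⁺06, DR06] whose checks are homogeneous linear equations over the reals. The construction follows [Din07]. We include the proof because the alphabet is infinite and linearity must be preserved.

**Definition 11 (Tester)** *An equation is* simple *if it sets to zero a sum of at most three terms, each a variable or its negative. A* $\kappa$-tester *for a subspace $V\subseteq\mathbf R^m$ is a list of simple equations in input variables $\mathbf s=(s_1,\dots,s_m)$, all of which occur, and auxiliary variables, such that:*

1. *Every $\mathbf s\in V$ extends to a solution.*
2. *Every assignment violates at least a $\kappa\cdot\mathrm{dist}(\mathbf s,V)$ fraction of the equations.*

**Theorem 12** *There are a constant $\kappa_0\in(0,1)$ and an* NC *algorithm that, given an integer matrix, outputs a $\kappa_0$-tester for its column space $V$.*

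PROOF: Write the computation of $\mathbf s=A\mathbf z$ as a sequence of doublings, additions and subtractions. This is a $(1/M_0)$-tester, where $M_0$ is its polynomial number of equations.

We will convert, in NC, any $\kappa$-tester with $M$ equations into a $\min(2\kappa,\kappa_0)$-tester with $O(M)$ equations. The theorem follows after $O(\log M_0)$ rounds. A round has three steps and depends on a constant $t$. The constants hidden in the rejection probabilities below do not depend on $t$. Condition 1 is preserved by giving each new variable its intended value, so we discuss only Condition 2.

*Step 1: a constraint graph.* Create a vertex $(e,i)$ for the $i$-th term of each equation $e$. Its label is a vector in $\mathbf R^3$, meant to list the values of the variables of $e$. The *value* of the label is its $i$-th coordinate. There are three kinds of edges.

- Any two vertices of the same equation $e$, equal or not, are joined by an edge requiring equal labels that satisfy $e$.
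- The occurrences of each variable form its *cloud*. They are joined by an expander whose edges require equal values.
- An unconstrained expander on all vertices, and unconstrained loops, make the whole graph a regular expander.

Given a labelling $\sigma$, let $\pi$ assign to each variable the most frequent value in its cloud, and let $\mathbf s'$ be the input part of $\pi$. Any other value occupies at most half of the cloud. By expansion, the number of vertices disagreeing with $\pi$ is at most a constant times the number of violated cloud edges. An equation violated by $\pi$ has either such a vertex or a violated edge of the first kind. Hence $\sigma$ violates an $\Omega(\kappa\,\mathrm{dist}(\mathbf s',V))$ fraction of the edges.

*Step 2: walks.* Give each vertex a vector variable listing an *opinion* about the label of every vertex within distance $t$. Introduce fresh inputs $\mathbf s$. Let $D_v$ be the distribution of the opinion about $v$ held by the endpoint of a random walk from $v$, of length uniform in $\{0,\dots,t-1\}$. Perform one of two tests, with equal probability.

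- *Walk test.* Choose $\ell\in[2t-1]$ uniformly and a stationary walk $v_0,\dots,v_\ell$. For all $0\le i,j<t$ with $i+j+1=\ell$, check the edge from $v_i$ to $v_{i+1}$, using the opinion of $v_0$ about $v_i$ and that of $v_\ell$ about $v_{i+1}$.
- *Input test.* Choose $j\in[m]$, a vertex $v$ in the cloud of the $j$-th old input, and an opinion as in the definition of $D_v$. Check that its value is $s_j$.

**Claim 4** *Every assignment is rejected with probability $\Omega(\min(t\kappa,1)\,\mathrm{dist}(\mathbf s,V))$.*

PROOF: [Of Claim 4] If some label has probability greater than $1/2$ under $D_v$, let it be $\sigma(v)$. Otherwise call $v$ ambiguous, and let $\sigma(v)$ be any label whose value is a most likely value under $D_v$. Define $\mathbf s'$ from $\sigma$ as in Step 1.

Suppose $s_j\ne s'_j$. For at least half of the vertices $v$ in the cloud, the value of $\sigma(v)$ is not $s_j$. For each of them, $D_v$ gives the value $s_j$ with probability at most $1/2$. So the input test rejects with probability at least $\mathrm{dist}(\mathbf s,\mathbf s')/4$.

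Call a directed edge $(u,v)$ faulty if independent samples from $D_u$ and $D_v$ violate it with probability at least $1/4$. Let $f$ be the fraction of faulty edges. An ambiguous vertex has a faulty loop. An edge violated by $\sigma$ with no ambiguous endpoint is faulty. As the degree is constant, $f=\Omega(\kappa\,\mathrm{dist}(\mathbf s',V))$.

Let $Y$ count the checks of the walk test that are made on a faulty edge and fail. Given the edge checked for $(i,j)$, the two parts of the walk are independent walks of lengths $i$ and $j$ from its endpoints. Therefore
$$\mathbf E[Y]\ge\frac{t^2f}{4(2t-1)}\ge\frac{tf}8 .$$
The tails of faulty edges form a set of density $\mu=O(f)$, so
$$\mathbf E[Y^2]\le\sum_{0\le i,i'<2t}\mu(\mu+\lambda^{|i-i'|})=O(t^2f^2+tf).$$
By Cauchy–Schwarz, $\Pr[Y>0]=\Omega(\min(tf,1))$, which is $\Omega(\min(t\kappa,1)\,\mathrm{dist}(\mathbf s',V))$. The triangle inequality gives the claim. □

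*Step 3: back to simple equations.* Each test of Step 2 is a homogeneous integer system in two vector variables $\mathbf a,\mathbf b$, one of which may be a scalar input. The size of the system is bounded in terms of $t$.

Replace each vector variable $\mathbf a$ by a table $H_{\mathbf a}$, indexed by 0/1 vectors $z$ and meant to contain $z^T\mathbf a$. For an input $s_j$, the table is $H(0)=0$, $H(1)=s_j$. For each test, of total dimension $D$, add two tables $f,g$ indexed by $\mathbf Z^D$, both meant to contain $z^T(\mathbf a,\mathbf b)$. Only boundedly many of their entries will be used.

Let $Q$ be a large constant depending on $t$. Choose a test, then choose $x\in[Q^2]^D$ and $y\in[Q]^D$ uniformly. Check one of the following, each with probability $1/4$:

$$
\begin{array}{lll}
\text{(i)}& f(x+y)-f(x)=g(y);&\\
\text{(ii)}& g(y+(z,0))-g(y)=H_{\mathbf a}(z),& z\text{ a random 0/1 vector};\\
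\text{(iii)}& g(y+(0,z))-g(y)=H_{\mathbf b}(z),& z\text{ a random 0/1 vector};\\
\text{(iv)}& g(y+z)=g(y),& z\text{ the sum of a random subset of the rows of the test.}
\end{array}
$$

Decode each table $H_{\mathbf a}$ to a vector whose linear function agrees with the table most often. The inputs decode to themselves.

**Claim 5** *If each of (i)–(iv) fails with probability at most $1/100$ for some test, then the decoded vectors pass that test.*

PROOF: [Of Claim 5] Let $\Gamma\subseteq\mathbf Z^D$ be a box centred at 0 that contains all the shifts in (ii)–(iv). As $Q\to\infty$, shifting $y$ by $z\in\Gamma$, or shifting $x$ by $y+z$, changes its distribution by $o(1)$.

Fix $z\in\Gamma$ and let $y'$ be an independent copy of $y$. By four uses of (i), with probability at least $19/20$ we have
$$g(y+z)+g(y')=f(x+y+y'+z)-f(x)=g(y'+z)+g(y).$$
Hence $g(y+z)-g(y)$ takes a single value $\phi(z)$ with probability at least $19/20$. Telescoping and a union bound give $\phi(z+z')=\phi(z)+\phi(z')$ whenever $z,z',z+z'\in\Gamma$. So $\phi(z)=z^T(\mathbf a',\mathbf b')$ on $\Gamma$, for some vectors $\mathbf a',\mathbf b'$.

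By (ii), the table $H_{\mathbf a}$ agrees with $z^T\mathbf a'$ on more than $3/4$ of its entries. Distinct linear functions differ on at least half of the 0/1 vectors, so $\mathbf a'$ is the decoded vector. The same holds for $\mathbf b'$. By (iv), $\phi$ vanishes on more than half of the subset sums of the rows, and hence on every row. □

Step 3 thus loses a factor of at most 400. It produces a distribution on $M'=O(M)$ simple equations. Listing an equation of probability $p$ exactly $\lceil pM'\rceil$ times loses at most another factor 2. The result is a $\kappa_0\min(t\kappa,1)$-tester, for a constant $\kappa_0$ independent of $t$. We take $t=\lceil2/\kappa_0\rceil$. □

**Theorem 13 (Hardness with few variables)** *The following problems are* P-*complete under* NC *reductions.*

1. *For some constant $\epsilon_0>0$: distinguishing feasible systems from systems where every point violates at least an $\epsilon_0$ fraction of the inequalities, when each inequality has at most three variables and integer data of absolute value at most 3.*
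2. *For every fixed $\epsilon\in(0,1/2)$:* GAP-FS$(1/2+\epsilon)$ *with $O(\epsilon^{-1}\log\epsilon^{-1})$ non-zero entries per row, written in binary.*

PROOF: For Part (1), take $A$ from Theorem 7 and a $\kappa_0$-tester for its column space $V$. Write each equation as two inequalities and add the inequalities $s_j\ge1$. Repeat constraints so that the two groups have equal size. If the circuit accepts, the system is feasible.

If it rejects, at most $2/3$ of the entries of any vector in $V$ are positive. So either $\mathrm{dist}(\mathbf s,V)\ge1/6$, or at least $1/6$ of the $s_j$ are non-positive. We can take $\epsilon_0=\kappa_0/24$.

For Part (2), let $V$ be the set of vectors $(u_j(\mathbf z),v_j(\mathbf z))_j$ given by Theorem 5. Take a $\kappa_0$-tester for $V$, with inputs $(\bar u_j,\bar v_j)_j$ and $M$ equations. Set
$$\delta=\kappa_0\epsilon/8,\qquad h=\lceil\delta^{-1}\ln(4/\epsilon)\rceil,\qquad \Lambda=(n+1)M3^M .$$
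Let the constant $B$ bound the entries of $\mathcal C=\mathcal C(h+1,\lceil4/\epsilon\rceil)$. We may assume that the circuit was padded so that $n\ge\max(2B,16/\epsilon)$.

For every index $j$, every sequence $e_1,\dots,e_h$ of residuals of the tester, and every $\mathbf c\in\mathcal C$, define
$$\mathbf Z=(\bar v_j,\Lambda e_1,\dots,\Lambda e_h),\qquad u'=B\bar u_j,\qquad v'=\mathbf c^T\mathbf Z .$$
Output the rows $u'+v'$ and $u'-v'$. Together they involve at most $3h+2$ variables. If the circuit accepts, we can make all residuals zero and $|\bar v_j|<\bar u_j$ for all $j$. Then all rows are positive, and we scale.

Suppose the circuit rejects, and fix a point. Let $\tau\ge0$ be minimal such that at most a $\delta$ fraction of the residuals exceed $\tau$ in absolute value. Then at least a $\delta$ fraction have absolute value at least $\tau$.

We can make all residuals of absolute value at most $\tau$ vanish by changing each variable by at most $M3^M\tau$. To do so, choose a basis among these equations and apply Cramer's rule to a non-singular square submatrix of full rank. All minors are integers of absolute value at most $3^M$.

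The corrected point violates at most a $\delta$ fraction of the tester, so its input part is within distance $\delta/\kappa_0$ of $V$. By Theorem 5, it satisfies $n\bar u_j\le|\bar v_j|$ for all but a $2\delta/\kappa_0+4/n\le\epsilon/2$ fraction of the indices. For those indices, the original point satisfies
$$n\bar u_j\le|\bar v_j|+\Lambda\tau .$$

Except with probability $(1-\delta)^h\le\epsilon/4$, some $|e_i|$ is at least $\tau$, and then $n\bar u_j\le2\|\mathbf Z\|_\infty$. Since $n\ge2B$, this gives $u'\le\|\mathbf Z\|_\infty$. Except with probability $\epsilon/4$, we also have $|v'|\ge\|\mathbf Z\|_\infty$. So both rows are positive in at most an $\epsilon$ fraction of the pairs. □

## 6 Relations with Proof Checking

Trevisan used approximation algorithms to place certain PCP classes inside P. The next classes lie inside P by linear programming, and our reductions show that they contain all of it.

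**Definition 14 (Convex PCP classes)** *A language $L$ is in $\mathrm{CPCP}_{1,s}[\log,k]$ if it has a verifier of the following kind. The proof is a polynomially long vector of reals. From the input and a logarithmic number of random bits, the verifier computes in* NC *a set of at most $k$ positions and a list of rational linear inequalities on them. It accepts if all these inequalities hold. Inputs in $L$ have a proof that is always accepted. For other inputs, every proof is accepted with probability at most $s$.*

**Theorem 15 (A PCP theorem for P)** *There is a constant $s<1$ such that $\mathrm P=\mathrm{CPCP}_{1,s}[\log,3]$, with one inequality per test. Moreover, for every $\epsilon\in(0,1/2)$,*
$$\mathrm P=\mathrm{CPCP}_{1,\epsilon}[\log,O(\epsilon^{-1}\log\epsilon^{-1})] .$$

PROOF: An input is in $L$ exactly when the inequalities of all the tests are simultaneously feasible. So both classes are contained in P.

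For the converse, apply the reductions of Theorem 13. In the first case check a random inequality. In the second case run the reduction with $\epsilon/2$ and check a random pair $u'\pm v'\ge1$. Logarithmically many coins sample these lists with arbitrarily small constant error. □

## 7 Conclusions

On feasible systems of linear inequalities, the best constant ratio is 1 in polynomial time and, unless P = NC, it is $1/2$ in NC. Proofs for P are also easier to check than proofs for NP in one precise sense: the test can be convex.

Two questions remain. First, the solution in Lemma 3 has entries as small as $K^{-n}$, so our proofs use real numbers of polynomial precision. It would be interesting to know whether logspace hardness persists with logarithmic precision. Second, the argument depends on comparing magnitudes at many scales, and it gives nothing for Boolean constraints, which were the subject of Trevisan's question.
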